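# Fixed-Penalty Accelerated ADMM and the Exact Complexity of Splitting under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accelerated alternating direction method of multipliers (ADMM) of Pejcic and Jones needs a strongly convex quadratic term and a small penalty. This paper gives an accelerated ADMM whose constraint variables and multipliers converge for every fixed penalty. Besides a saddle point and solvable subproblems, it needs only that the second term exceeds its supporting hyperplane at the solution by $w(\|z-z^*\|^2)$, for a known convex, continuously differentiable modulus $w$. For every such $w$, we determine exactly the smallest worst-case error $\|z-z^*\|$ achievable in high dimension by $N$ iterations of a deterministic splitting method with freely varying penalties. Tuned to $w$, $N$ and an initial distance bound, the fixed-penalty method attains this value under an explicit condition. If $w'(0)=0$, as for growth of order $q>2$, the condition holds for every penalty once $N$ is large enough. For uniformly convex terms we also bound the dual cost, with a rate of optimal order.

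## I. INTRODUCTION

ADMM solves a convex problem through a sequence of simpler subproblems [1]. We consider the model

$$\text{minimize } f_1(x)+f_2(z)\quad\text{subject to } Ax=z, \tag{1}$$

with closed proper convex functions $f_1$ on $\mathbb R^n$ and $f_2$ on $\mathbb R^m$. Its dual minimises $d=d_1+d_2$, where $d_1(\lambda)=f_1^*(-A'\lambda)$ and $d_2=f_2^*$. An ADMM iteration minimises

$$L_c(x,z,\lambda)=f_1(x)+f_2(z)+\langle\lambda,Ax-z\rangle+\tfrac c2\|Ax-z\|^2$$

over $x$, then over $z$, and updates $\lambda$. A fixed penalty $c>0$ is attractive because matrix factorisations can then be reused.

Pejcic and Jones [2] accelerated ADMM by applying the fast Douglas-Rachford (DR) splitting of [3] to the dual. They assume that $f_2$ is quadratic with smallest Hessian eigenvalue $\sigma>0$, and that $s=c/\sigma<1$. Their main result (Proposition 3 in [2]) is the convergence of $Ax_k$, $z_k$ and the multipliers. The underlying DR iteration, with initial point $v_0$ and fixed point $v^*$, satisfies

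$$d(\mu_k)-d^*\le\frac{2(1+s)}{1-s}\,\frac{\|v_0-v^*\|^2}{c(k+2)^2}. \tag{2}$$

The fast ADMM of [4] also needs a quadratic term and a small penalty, and an accelerated rate for DR splitting without a quadratic term is conjectured in [5]. If stepsizes or penalties may vary, one strongly convex term suffices for an $O(1/k^2)$ rate [6], [7], together with convergence of the iterates [8]. For that setting, [9] gives a distance bound with an optimal leading constant. Under growth of order $q>2$, restart schemes which change the penalty or the stepsizes reach cost errors of order $k^{-q/(q-1)}$, in some cases up to logarithms [10], [11]. These last results concern orders of magnitude only.

This paper removes the quadratic structure, the strong convexity and the upper bound on the penalty from the result of [2], using a different extrapolation with the same two subproblems. Under Assumptions 1 and 2 below, which involve a growth modulus $w$ and an initial distance bound $R$, we prove the following.

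- For every $c>0$ the convergence conclusions of [2] hold. In the setting of [2], the constant in (2) is also reduced (Proposition 1).
- If $f_2$ is uniformly convex of order $q\ge2$, a run of prescribed length $N$ has dual error $O(N^{-q/(q-1)})$ for every fixed $c$. This order is optimal in high dimension (Propositions 2 and 4).
- The minimax value of $\|z-z^*\|$ over deterministic splitting methods with $N$ iterations and arbitrary penalties, in dimension $m\ge4N+1$, is exactly the number $\delta_N$ defined in (6). It satisfies
$$N\sim\frac R2\Big(\int_{\delta_N^2}^\infty\frac{du}{w(u)^2}\Big)^{1/2}.$$
The fixed-penalty method attains $\delta_N$ under condition (24), which holds for all large $N$ if $w'(0)<c/4$ (Lemma 2 and Proposition 3).

The last item is the main result. It shows that for growth of order $q>2$ and large $N$, varying the penalty gives no worst-case gain at all.

Several ingredients are borrowed. The extrapolation is of the type used in the accelerated proximal point method [12]. Related changes of variables, which rescale the penalty, appear in [13], [14]. Here they are combined with Peaceman-Rachford splitting [15] and with growing stepsizes, as in [6], [9]. Convergence of the multipliers uses the energy-difference argument of [16], [17]. The lower bounds use a resisting oracle [18] and an alternating chain of the kind found in [19].

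Section II introduces the assumptions and the number $\delta_N$. Section III develops the method and states the main result. Section IV constructs the worst-case problems, and Section V concludes.

## II. THEORETICAL TOOLS

### A. Gap functions and growth

**Assumption 1.** *There is a saddle point $(x^*,z^*,\lambda^*)$, that is, $Ax^*=z^*$, $-A'\lambda^*\in\partial f_1(x^*)$ and $\lambda^*\in\partial f_2(z^*)$. All minimisations of the augmented Lagrangian over $x$ have solutions.*

As in [2], the second part holds if $\operatorname{dom}f_1$ is bounded or $A'A$ is invertible. Write $f^\star$ and $d^*$ for the optimal primal and dual values, and define the nonnegative closed convex functions

$$\begin{aligned}
P_1(x)&=f_1(x)-f_1(x^*)+\langle\lambda^*,Ax-z^*\rangle,\\
P_2(z)&=f_2(z)-f_2(z^*)-\langle\lambda^*,z-z^*\rangle,\\
Q_1(\mu)&=d_1(\mu)-d_1(\lambda^*)+\langle z^*,\mu-\lambda^*\rangle,\\
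Q_2(\lambda)&=d_2(\lambda)-d_2(\lambda^*)-\langle z^*,\lambda-\lambda^*\rangle.
\end{aligned}$$

Then $Q_1+Q_2=d-d^*$. The Fenchel-Young inequality gives

$$\begin{aligned}
P_1(x)+Q_1(\mu)&\ge-\langle\mu-\lambda^*,Ax-z^*\rangle,\\
P_2(z)+Q_2(\lambda)&\ge\langle\lambda-\lambda^*,z-z^*\rangle,
\end{aligned}\tag{3}$$

with equality exactly when $-A'\mu\in\partial f_1(x)$ and $\lambda\in\partial f_2(z)$, respectively.

A *modulus* is a convex, continuously differentiable function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(u)>0$ for $u>0$. In particular, $w'(u)\ge w(u)/u>0$ for $u>0$.

**Assumption 2.** *For a modulus $w$, a number $R>0$ and the initial point $(z_0,\lambda_0)$,*

$$P_2(z)\ge w(\|z-z^*\|^2)\ \ \forall z,\qquad \|\lambda_0-\lambda^*-c(z_0-z^*)\|\le R.$$

*Growth of order* $q\ge2$ refers to $w(u)=\frac\sigma q u^{q/2}$ with $\sigma>0$. It holds if $f_2$ is *uniformly convex*, meaning that

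$$f_2(y)\ge f_2(z)+\langle\lambda,y-z\rangle+\tfrac\sigma q\|y-z\|^q \tag{4}$$

for all $y$, $z$ and $\lambda\in\partial f_2(z)$. The case $q=2$ is strong convexity, so the problems of [2] are covered. The function $2^{q-2}\frac\sigma q\|z\|^q$ satisfies (4) ([20], Lemma 4), and hence so does its sum with any closed proper convex function.

### B. An extremal problem

For $u_1>\dots>u_N>u_{N+1}=0$, write $w_k=w(u_k)$ and

$$\Phi(u)=c^2u_1+2cw_1+\sum_{k=1}^NT_k,\qquad T_k=\frac{(w_k+w_{k+1})^2}{u_k-u_{k+1}}. \tag{5}$$

The number $\delta_N>0$ is defined by a convex program in $N$ scalar variables:

$$\delta_N^2=\max\{u_N\mid\Phi(u)\le R^2\}. \tag{6}$$

**Lemma 1.** *The maximum in (6) is attained. For a maximiser $u$, set*

$$\gamma_1=c,\qquad\gamma_{k+1}=\frac{w_k+w_{k+1}}{u_k-u_{k+1}},\quad1\le k\le N. \tag{7}$$

*Then $\Phi(u)=R^2$, $w_1\le R^2/(2cN)$, and*

$$\gamma_{k+1}-\gamma_k=2w'(u_k),\quad 1\le k<N, \tag{8}$$

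$$\sum_{k=1}^N(\gamma_k+\gamma_{k+1})\big[(\gamma_{k+1}-\gamma_k)u_k-2w_k\big]=-R^2. \tag{9}$$

*Proof:* Convexity of $w$ gives $\Phi(\epsilon u)\le\epsilon\Phi(u)$ for $0<\epsilon\le1$, so feasible points exist. Those with $u_N\ge\epsilon$ satisfy $u_1\le R^2/c^2$ and $u_k-u_{k+1}\ge w(\epsilon)^2/R^2$, and so form a compact set. Hence a maximiser $u$ exists.

No point with the same $u_N$ has $\Phi<R^2$, since $u_N$ could then be increased. Thus $\Phi(u)=R^2$, and for $k<N$,

$$0=\partial\Phi/\partial u_k=(\gamma_k+\gamma_{k+1})\big(2w'(u_k)-\gamma_{k+1}+\gamma_k\big).$$

This is (8). Since $T_k=\gamma_{k+1}^2(u_k-u_{k+1})=\gamma_{k+1}(w_k+w_{k+1})$, summation by parts gives

$$\begin{aligned}
\sum_{k=1}^N(\gamma_{k+1}^2-\gamma_k^2)u_k&=-c^2u_1+\sum_{k=1}^NT_k,\\
\sum_{k=1}^N(\gamma_k+\gamma_{k+1})w_k&=cw_1+\sum_{k=1}^NT_k,
\end{aligned}\tag{10}$$

and (9) follows. Finally, for $k<N$, convexity and (8) give

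$$\gamma_{k+1}(w_k-w_{k+1})\le w'(u_k)(w_k+w_{k+1})\le(\gamma_{k+1}-\gamma_k)w_k.$$

So $\gamma_{k+1}w_{k+1}\ge\gamma_kw_k\ge cw_1$, whence $T_k\ge2cw_1$. By (5), $R^2\ge2cNw_1$. □

**Lemma 2.** *Let $J(u)=\int_u^\infty\frac{dy}{4w(y)^2}$. Then $R^2J(\delta_N^2)\ge(N-1)^2$ for every $N$, and $R^2J(\delta_N^2)/N^2\to1$ as $N\to\infty$ with $w,c,R$ fixed.*

*Proof:* Since $w(u)/u$ is positive and nondecreasing, $J$ is a decreasing bijection of $(0,\infty)$. Let $u$ solve (6). For $k<N$, bounding $w$ by its chord gives

$$J(u_{k+1})-J(u_k)\ge\frac{u_k-u_{k+1}}{4w_kw_{k+1}}\ge\frac1{T_k}.$$

By the Cauchy-Schwarz inequality, $(N-1)^2\le\sum_{k<N}T_k\sum_{k<N}T_k^{-1}\le R^2J(\delta_N^2)$.

Conversely, fix $\theta>1$ and define $u_k$ by $J(u_k)=\theta kN/R^2$ for $k\le N$. Bounding $w$ from below by its tangent gives $J\le1/(4ww')$, so $(Jw)'\le0$. Therefore $kw_k\le(k+1)w_{k+1}$ for $k<N$. Also $\theta N/R^2\le(u_k-u_{k+1})/(4w_{k+1}^2)$. Together these give

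$$T_k\le(1+1/k)^2R^2/(\theta N),\quad k<N.$$

The other terms of (5) tend to zero, because $u_1\to0$ and $T_N\le w_Nw'(u_N)$. Hence $\limsup\Phi(u)\le R^2/\theta$, and $u$ is feasible for large $N$. It follows that $J(\delta_N^2)\le\theta N^2/R^2$ for large $N$. □

For growth of order $q$, Lemma 2 gives

$$\delta_N\sim\Big(\frac{qR}{2\sqrt{q-1}\,\sigma N}\Big)^{1/(q-1)}. \tag{11}$$

For $q=2$, (8) and (9) give the closed form $\delta_N=R/\big(c+(N-\frac12)\sigma\big)$.

## III. ACCELERATED ADMM

Given positive numbers $\gamma_k$ with $\gamma_1=c$, write

$$t_k=\gamma_k/c,\quad\Delta_k=\gamma_{k+1}-\gamma_k,\quad a_k=2\gamma_k,\quad b_k=\gamma_k+\gamma_{k+1}.$$

Such a schedule, finite or infinite, is *admissible* if all its increments lie in $[0,c/2]$. Starting from $z_0$ and $\hat\lambda_0=\mu_0=\lambda_0$, iteration $k\ge1$ of the method is

$$\begin{aligned}
\tilde\mu_k&=\mu_{k-1}+(\hat\lambda_{k-1}-\mu_{k-1})/t_k,\\
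x_k&\in\arg\min_xL_c(x,z_{k-1},\tilde\mu_k),\\
\mu_k&=\tilde\mu_k+c(Ax_k-z_{k-1}),\\
\hat\mu_k&=\mu_k+(t_k-1)(\mu_k-\mu_{k-1}),\\[3pt]
\tilde\lambda_k&=\lambda_{k-1}+(\hat\mu_k-\lambda_{k-1})/t_k,\\
z_k&=\arg\min_zL_c(x_k,z,\tilde\lambda_k),\\
\lambda_k&=\tilde\lambda_k+c(Ax_k-z_k),\\
\hat\lambda_k&=\lambda_k+(t_k-1)(\lambda_k-\lambda_{k-1}).
\end{aligned}\tag{12}$$

Both subproblems have penalty $c$. Their optimality conditions are $-A'\mu_k\in\partial f_1(x_k)$ and $\lambda_k\in\partial f_2(z_k)$. Substitution shows that

$$\hat\mu_k=\hat\lambda_{k-1}+\gamma_k(Ax_k-z_{k-1}),\qquad\hat\lambda_k=\hat\mu_k+\gamma_k(Ax_k-z_k). \tag{13}$$

Thus the extrapolated multipliers move as in Peaceman-Rachford splitting with stepsize $\gamma_k$. By (13), we may define

$$\begin{aligned}
p_k&=\hat\lambda_{k-1}-\lambda^*-\gamma_k(z_{k-1}-z^*)=\hat\mu_k-\lambda^*-\gamma_k(Ax_k-z^*),\\
r_k&=\hat\mu_k-\lambda^*+\gamma_k(Ax_k-z^*)=\hat\lambda_k-\lambda^*+\gamma_k(z_k-z^*).
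\end{aligned}$$

These vectors satisfy

$$\begin{aligned}
a_k(Ax_k-z^*)&=r_k-p_k,& a_k(\hat\mu_k-\lambda^*)&=\gamma_k(r_k+p_k),\\
b_k(z_k-z^*)&=r_k-p_{k+1},& b_k(\hat\lambda_k-\lambda^*)&=\gamma_{k+1}r_k+\gamma_kp_{k+1}.
\end{aligned}\tag{14}$$

Let $e_k=\|z_k-z^*\|^2$, $E_1=\|p_1\|^2$ and

$$E_{k+1}=\|p_{k+1}\|^2+2a_kt_kQ_1(\mu_k)+2b_kt_kQ_2(\lambda_k).$$

Assumption 2 gives $E_1\le R^2$. The first $k$ iterations do not depend on $\gamma_{k+1}$, so this number is a free parameter in their analysis.

**Lemma 3.** *Let Assumption 1 hold, let $\gamma_1,\dots,\gamma_k$ be admissible, and let $0<\gamma_{k+1}\le\gamma_k+c/2$. Then $\|r_k\|^2\le E_k$, $\gamma_k^2e_k\le E_k$, and*

$$E_{k+1}+2a_kP_1(x_k)\le E_k+b_k\big(\Delta_ke_k-2P_2(z_k)\big). \tag{15}$$

*Proof:* Expanding the squares gives

$$\begin{aligned}
\|r_k\|^2-\|p_k\|^2&=2a_k\langle\hat\mu_k-\lambda^*,Ax_k-z^*\rangle,\\
\|p_{k+1}\|^2-\|r_k\|^2&=-2b_k\langle\hat\lambda_k-\lambda^*,z_k-z^*\rangle+b_k\Delta_ke_k.
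\end{aligned}$$

Insert $\hat\mu_k=t_k\mu_k-(t_k-1)\mu_{k-1}$. Apply (3) as an equality at $(x_k,\mu_k)$ and as an inequality at $(x_k,\mu_{k-1})$. Treating $\hat\lambda_k$ likewise, we obtain

$$\|r_k\|^2+2a_k\big[P_1(x_k)+t_kQ_1(\mu_k)-(t_k-1)Q_1(\mu_{k-1})\big]\le\|p_k\|^2, \tag{16}$$

$$\|p_{k+1}\|^2+2b_k\big[P_2(z_k)+t_kQ_2(\lambda_k)-(t_k-1)Q_2(\lambda_{k-1})\big]\le\|r_k\|^2+b_k\Delta_ke_k. \tag{17}$$

For $k=1$ the terms with the factor $t_k-1$ are absent. For $k\ge2$ we have

$$a_k(t_k-1)\le a_{k-1}t_{k-1},\qquad b_k(t_k-1)\le b_{k-1}t_{k-1}. \tag{18}$$

Indeed, with $\gamma=\gamma_k$, these follow from $\gamma(\gamma-c)\le(\gamma-\frac c2)^2$ and $(2\gamma+\frac c2)(\gamma-c)\le(2\gamma-\frac c2)(\gamma-\frac c2)$.

Now (16) and (18) give $\|r_k\|^2\le E_k$. Adding (16) and (17) and using (18) gives (15). For the particular choice $\gamma_{k+1}=\gamma_k$, (15) gives $\|p_{k+1}\|^2\le E_k$, and then (14) gives $\gamma_k^2e_k\le E_k$. This last inequality does not involve $\gamma_{k+1}$. □

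The first consequence extends the convergence theorem of [2]. Define $\psi(y)=\sup_{u\ge0}\{yu-2w(u)\}$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with any $c>0$. There exist admissible schedules, depending only on $w$ and $c$, such that*

$$\gamma_k\to\infty,\qquad B^2:=R^2+\sum_{k\ge1}b_k\psi(2\Delta_k)<\infty. \tag{19}$$

*For every admissible schedule satisfying (19):*

*(a) $\|Ax_k-z^*\|\le B/\gamma_k$ and $\|z_k-z^*\|\le B/\gamma_k$, and every limit point of $\{x_k\}$ is optimal.*

*(b) $\{\mu_k\}$ and $\{\lambda_k\}$ converge to the same dual solution.*

*If $f_2$ is $\sigma$-strongly convex, the choice $\Delta_k\equiv\frac12\min\{c,\sigma\}$ satisfies (19) with $w(u)=\sigma u/2$ and $B=R$, and it gives*

$$d(\mu_k)-d^*\le\Big(\frac32+\frac{7c}\sigma\Big)\frac{R^2}{4ct_k^2}. \tag{20}$$

*Proof:* We have $\psi(y)/y\le\sup\{u\mid2w(u)\le yu\}\to0$ as $y\downarrow0$. To obtain (19), cross each interval $[jc,(j+1)c]$ in equal steps $\Delta\le c/2$ so small that $\psi(2\Delta)\le2^{-j}\Delta$. That interval contributes at most $2(j+1)2^{-j}c^2$ to the sum.

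(a) By (15) and Assumption 2,

$$E_{k+1}+2a_kP_1(x_k)+b_k\Delta_ke_k\le E_k+b_k\psi(2\Delta_k).$$

Hence $E_k\le B^2$, $P_1(x_k)\to0$ and $\sum b_k\Delta_ke_k<\infty$. In particular $\|p_k\|,\|r_k\|\le B$. The claims follow from (14) and the closedness of $P_1$.

(b) Let $H_k=2t_k(\mu_k-\lambda_k)+p_{k+1}$. The definitions give $2(\hat\mu_k-\hat\lambda_k)=p_k-p_{k+1}-\Delta_k(z_k-z^*)$, and therefore

$$H_k=\alpha_kH_{k-1}+(1-\alpha_k)p_k-\Delta_k(z_k-z^*),$$

where $H_0=0$, $\alpha_1=0$ and $\alpha_k=(t_k-1)/t_{k-1}$ for $k\ge2$. Since $1-\alpha_k\ge1/(2t_k)$, the last term has norm at most $(1-\alpha_k)B$. Induction gives $\|H_k\|\le2B$. Together with $E_{k+1}\le B^2$, this yields

$$\begin{aligned}
2t_k\|\mu_k-\lambda_k\|&\le2B+\|p_{k+1}\|,\\
4ct_k^2\big(Q_1(\mu_k)+Q_2(\lambda_k)\big)&\le B^2-\|p_{k+1}\|^2.
\end{aligned}\tag{21}$$

The sequence $\{\hat\mu_k\}$ is bounded by (14). So is $\{\mu_k\}$, because

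$$\mu_k=(1-1/t_k)\mu_{k-1}+\hat\mu_k/t_k. \tag{22}$$

By (21), $Q_1$ and $Q_2$ vanish at every limit point of $\{\mu_k\}$. By the equality case of (3), such a point forms a saddle point with $(x^*,z^*)$. Using it in place of $\lambda^*$ leaves $Q_1$ and $Q_2$ unchanged.

Let $\lambda^{(1)},\lambda^{(2)}$ be two limit points, with associated quantities $E_k^{(i)}$ and $P_1^{(i)}$, and let $v=\lambda^{(1)}-\lambda^{(2)}$. Lemma 3 needs only Assumption 1, so

$$E^{(i)}_{k+1}+2a_kP_1^{(i)}(x_k)\le E_k^{(i)}+b_k\Delta_ke_k.$$

The last term is summable. Thus $E^{(i)}_k$ converges and $a_kP_1^{(i)}(x_k)\to0$. The difference $E_k^{(1)}-E_k^{(2)}$ equals $-2\langle p_k,v\rangle$ plus a constant, so $\langle p_k,v\rangle$ converges. Moreover,

$$\langle r_k-p_k,v\rangle=a_k\big(P_1^{(1)}(x_k)-P_1^{(2)}(x_k)\big)\to0.$$

By (14), $\langle\hat\mu_k,v\rangle$ converges. By (22) and $\sum1/t_k=\infty$, so does $\langle\mu_k,v\rangle$. Hence $\langle\lambda^{(1)},v\rangle=\langle\lambda^{(2)},v\rangle$, that is, $v=0$. With (21), this proves (b).

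In the strongly convex case $\psi(2\Delta_k)=0$, so $B=R$. The function $Q_2$ is nonnegative with a $1/\sigma$-Lipschitz gradient. Hence $\|\nabla Q_2\|^2\le2Q_2/\sigma$ and

$$\sqrt{Q_2(\mu_k)}\le\sqrt{Q_2(\lambda_k)}+\|\mu_k-\lambda_k\|/\sqrt{2\sigma}.$$

With $s=c/\sigma$, (21) gives

$$\begin{aligned}
2t_k\sqrt{c\,(d(\mu_k)-d^*)}&\le\sqrt{R^2-\|p_{k+1}\|^2}+\sqrt{s/2}\,\big(\|p_{k+1}\|+2R\big)\\
&\le R\big(\sqrt{1+s/2}+\sqrt{2s}\big).
\end{aligned}$$

Squaring and using $(\alpha+\beta)^2\le\frac32\alpha^2+3\beta^2$ proves (20). □

In the setting of [2] we have $2t_k=k+1$, and $\frac32+7s<2(1+s)/(1-s)$ for all $s\in(0,1)$. The DR initialisation $v_0=\lambda_0+cz_0$ with $\lambda_0\in\partial f_2(z_0)$ permits $R=\|v_0-v^*\|$, by monotonicity of $\partial f_2$. Thus (20) has a smaller constant than (2).

For growth of order $q>2$, $\psi(y)$ is a multiple of $y^{q/(q-2)}$. The increments $\Delta_k=\frac c2k^{-(q-2)/(q-1)}(1+\ln k)^{-1/2}$ then satisfy (19) and give $\|z_k-z^*\|=O(k^{-1/(q-1)}\sqrt{\ln k})$, without knowledge of $\sigma$ or $R$. The next two results prescribe the number of iterations and have no logarithm.

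**Proposition 2.** *Let Assumptions 1 and 2 hold with growth of order $q\ge2$. For any $c>0$ and $N\ge1$, set*

$$\eta=\Big(\frac R{\sigma N}\Big)^{1/(q-1)},\qquad\varepsilon_N=\max\Big\{\frac{R^2}{cN^2},\ \sigma\eta^q\Big\}.$$

*Run (12) with $\Delta_k=\Delta:=\frac12\min\{c,\sigma\eta^{q-2}\}$ for $k<N$. Put $\gamma_{N+1}=c$, $\Gamma=\sum_{k=1}^N\gamma_k$, and*

$$(\bar x,\bar\mu)=\frac1{2\Gamma}\sum_{k=1}^Na_k(x_k,\hat\mu_k),\qquad(\bar z,\bar\lambda)=\frac1{2\Gamma}\sum_{k=1}^Nb_k(z_k,\hat\lambda_k).$$

*Then*

$$\|A\bar x-\bar z\|\le\frac{5\varepsilon_N}R,\qquad|f_1(\bar x)+f_2(\bar z)-f^\star|\le\Big(\frac52+\frac{5\|\lambda^*\|}R\Big)\varepsilon_N.$$

*If (4) also holds, then $d(\bar\mu)-d^*\le39\,\varepsilon_N$.*

*Proof:* We have $\sum a_k=\sum b_k=2\Gamma$, and $\Gamma\ge\Delta N^2/2$ gives $R^2/\Gamma\le4\varepsilon_N$. By Young's inequality and $\Delta_N\le0$,

$$\Delta_ke_k-P_2(z_k)\le\sigma\eta^q/2,\quad k\le N. \tag{23}$$

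We first show that $E_k\le\frac94R^2$ for $k\le N+1$. If $c\eta\le R$, then (15) and (23) give

$$E_k\le R^2+\Gamma\sigma\eta^q\le R^2+cR\eta+R^2/4\le\tfrac94R^2.$$

If $c\eta>R$, then $\gamma_N\le c+R/(2\eta)\le\frac32c$. Lemma 3 gives $E_{k+1}\le(\gamma_{k+1}/\gamma_k)^2E_k$ for $k<N$ and $E_{N+1}\le E_N$, so the bound holds again. In both cases $p_1,\dots,p_{N+1}$ and $r_1,\dots,r_N$ have norm at most $\frac32R$.

By (18) and $t_1=1$, the point $\bar\mu$ is a convex combination of $\mu_1,\dots,\mu_N$. Its coefficients are proportional to those of $Q_1(\mu_k)$ in the sum of (16) over $k$. The same holds for $\bar\lambda$ and (17). Summing (16) and (17), and using (23) and Jensen's inequality, gives

$$P_1(\bar x)+\tfrac12P_2(\bar z)+Q_1(\bar\mu)+Q_2(\bar\lambda)\le\frac{R^2+\Gamma\sigma\eta^q}{4\Gamma}\le\tfrac54\varepsilon_N.$$

By (14), $2\Gamma(A\bar x-\bar z)=p_{N+1}-p_1$, which proves the feasibility bound. The cost bound follows from

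$$f_1(\bar x)+f_2(\bar z)-f^\star=P_1(\bar x)+P_2(\bar z)-\langle\lambda^*,A\bar x-\bar z\rangle.$$

Next let $h=\bar\mu-\bar\lambda$. By (14),

$$2\Gamma h=c(p_1-p_{N+1})+\sum_{k=1}^N\Delta_k(p_{k+1}-r_k).$$

Since $\sum|\Delta_k|=2(\gamma_N-c)$ and $2\Gamma\ge N\gamma_N$, we get $\|h\|\le6R/N$. As $f_2$ grows superlinearly, $\bar\lambda\in\partial f_2(z)$ for some $z$. Taking conjugates in (4), with $\bar q=q/(q-1)$, gives

$$d_2(\bar\lambda\pm h)\le d_2(\bar\lambda)\pm\langle z,h\rangle+\sigma^{1-\bar q}\|h\|^{\bar q}/\bar q.$$

Add these two inequalities, and use $Q_2(\bar\lambda-h)\ge0$ and $2\cdot6^{\bar q}/\bar q\le36$. The result is $Q_2(\bar\mu)\le2Q_2(\bar\lambda)+36\sigma\eta^q$. Hence $Q_1(\bar\mu)+Q_2(\bar\mu)\le39\varepsilon_N$. □

The main result compares (12) with a large class of algorithms. A *splitting method with $N$ iterations* is a deterministic algorithm that knows $A,w,R,c,N,z_0,\lambda_0$ and accesses $f_1,f_2$ only through $2N$ calls. The calls alternate, in this order, between

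$$\min_x\ f_1(x)+\tfrac{\tilde c}2\|Ax-v\|^2\qquad\text{and}\qquad\min_z\ f_2(z)+\tfrac{\tilde c}2\|z-v\|^2.$$

Each call returns a minimiser and its function value. The centre $v$ and the penalty $\tilde c>0$ of each call, as well as the final output in $\mathbb R^m$, may depend arbitrarily on earlier answers. The class contains (12), the method of [2], and ADMM with relaxation, restarts or adaptive scalar penalties.

**Proposition 3.** *Fix a modulus $w$, numbers $c,R>0$ and $N\ge1$. Let $\delta_N$ and $\{\gamma_k\}$ be given by (6) and (7).*

*(a) For every splitting method with $N$ iterations and every $m\ge4N+1$, there is a problem with $A=I$ and $z_0=\lambda_0=0$, satisfying Assumptions 1 and 2, on which the output is at distance at least $\delta_N$ from $z^*$.*

*(b) Suppose that*

$$4\,w'\Big(w^{-1}\Big(\frac{R^2}{2cN}\Big)\Big)\le c. \tag{24}$$

*Then the fixed-penalty method (12) satisfies $\|z_N-z^*\|\le\delta_N$ on every problem satisfying Assumptions 1 and 2.*

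*(c) Without (24), the same bound holds for the variant of (12) that uses $t_k=1$ and the penalty $\gamma_k$ in place of $c$ in iteration $k$.*

*Proof:* Part (a) is proved in Section IV.

(b) Lemma 1 and (24) give $w'(u_k)\le w'(u_1)\le c/4$. By (8), the schedule $\gamma_1,\dots,\gamma_N$ is admissible. Also $\gamma_{N+1}=w_N/u_N\le w'(u_N)\le c/4$. So Lemma 3 applies for every $k\le N$.

Let $\phi_k(y)=\Delta_ky-2w(y)$. Summing (15), and using Assumption 2 and (9), gives

$$0\le E_{N+1}\le R^2+\sum_{k=1}^Nb_k\phi_k(e_k)=\sum_{k=1}^Nb_k\big(\phi_k(e_k)-\phi_k(u_k)\big).$$

For $k<N$, (8) says that $u_k$ maximises the concave function $\phi_k$. Therefore $\phi_N(e_N)\ge\phi_N(u_N)$. For $y\ge u_N$, however,

$$\phi_N'(y)=\gamma_{N+1}-\gamma_N-2w'(y)\le-\gamma_N-w'(u_N)<0.$$

Hence $e_N\le u_N=\delta_N^2$.

(c) For this variant, (13) and the optimality conditions are unchanged, and (16), (17) hold with $t_k=1$. Then (18) is trivial, so (15) holds for every positive schedule. The second paragraph of the proof of (b) applies unchanged. □

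Condition (24) holds for all large $N$ whenever $w'(0)<c/4$. For growth of order $q>2$ it reads

$$N\ge\frac{qR^2}{2c\sigma}\Big(\frac{2\sigma}c\Big)^{q/(q-2)}.$$

Every fixed penalty therefore attains the sharp constant in (11). For $q=2$ the condition reads $c\ge2\sigma$, a range that is excluded in [2].

## IV. WORST-CASE PROBLEMS

Let $\zeta\in\mathbb R^{2N}$ have positive entries, and let $\Pi_j$ set all coordinates after the $j$th to zero. Define

$$\begin{aligned}
S&=\{y\mid y_{2k-1}/\zeta_{2k-1}=y_{2k}/\zeta_{2k},\ k=1,\dots,N\},\\
C&=\operatorname{conv}\{\Pi_1\zeta,\Pi_3\zeta,\dots,\Pi_{2N-1}\zeta,\zeta\}.
\end{aligned}$$

For $\kappa\ge0$ and a matrix $U\in\mathbb R^{m\times2N}$ with orthonormal columns $U_j$, consider

$$A=I,\qquad f_1=\iota_{US},\qquad f_2=\iota_{UC}+\tfrac\kappa q\|\cdot\|^q, \tag{25}$$

where $\iota$ denotes an indicator function.

**Lemma 4.** *Fix $\zeta$, $\kappa$, $q\ge2$ and $m\ge4N+1$. For every splitting method with $N$ iterations, there is a $U$ such that its output on (25) is orthogonal to $U_{2N}$.*

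*Proof:* Suppose that the centre $v_i$ of call $i$ is orthogonal to $U_i,\dots,U_{2N}$, and write the variable of that call as $Uy$. For odd $i$ we have $\Pi_{i-1}S\subset S$, and for even $i$ we have $\Pi_{i-1}C\subset C$. Replacing $y$ by $\Pi_{i-1}y$ increases neither $\|y\|$ nor $\|Uy-v_i\|$. The unique minimiser therefore satisfies $y=\Pi_{i-1}y$, whatever the penalty. The answer thus depends on $U$ only through $U_1,\dots,U_{i-1}$.

We can now build $U$ while the method runs. For $i<2N$, choose $U_i$ after call $i$, orthogonal to $v_1,\dots,v_i$ and to the earlier columns. Choose $U_{2N}$ last, orthogonal to all centres, all earlier columns and the output. These are at most $4N$ vectors, so the choice is possible. By the first paragraph, all answers are correct for the final $U$. □

Given $g_1,\dots,g_N>0$, define $\ell\in\mathbb R^{2N}$ by $\ell_{2k-1}=-g_k/\zeta_{2k-1}$ and $\ell_{2k}=g_k/\zeta_{2k}$. Then

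$$\zeta\in S,\qquad\ell\perp S,\qquad\langle\ell,\zeta-\Pi_{2k-1}\zeta\rangle=g_k. \tag{26}$$

We take $x^*=z^*=U\zeta$ and $\lambda^*=U\ell$. By (26), $-\lambda^*\in\partial f_1(x^*)$ and $\|\lambda^*-cz^*\|^2=\|\ell\|^2+c^2\|\zeta\|^2$.

*Proof of Proposition 3(a):* With the quantities of Lemma 1, choose

$$\kappa=0,\qquad g_k=w_k,\qquad\zeta_{2k-1}^2=w_k/\gamma_k,\qquad\zeta_{2k}^2=w_k/\gamma_{k+1}.$$

By (7), $\zeta_{2N}^2=u_N$ and $\zeta_{2k}^2+\zeta_{2k+1}^2=u_k-u_{k+1}$ for $k<N$. Thus $\|\zeta-\Pi_{2k-1}\zeta\|^2=u_k$. By (26), the inequality

$$\langle\ell,\zeta-y\rangle\ge w(\|y-\zeta\|^2)$$

holds with equality at each of the points generating $C$. Its left side is affine and its right side is convex, so it holds on all of $C$. This proves both $\lambda^*\in\partial f_2(z^*)$ and the growth condition. By (10),

$$\|\ell\|^2+c^2\|\zeta\|^2=\sum_{k=1}^N(\gamma_k+\gamma_{k+1})w_k+cw_1+c^2u_1=\Phi(u)=R^2.$$

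So Assumptions 1 and 2 hold. For the $U$ of Lemma 4, the output is at distance at least $\zeta_{2N}=\delta_N$ from $z^*$. □

Neither term of $\varepsilon_N$ can be removed from the dual bound of Proposition 2. For the first term we use the following classical result [18]. There is an absolute constant $\chi>0$ such that, in sufficiently high dimension, every deterministic method using $N$ values and gradients has error at least $\chi LR^2/N^2$ on some convex function with an $L$-Lipschitz gradient and a minimiser of norm at most $R$.

**Proposition 4.** *Fix $q\ge2$ and $\sigma,c,R>0$, and let $\eta$ be as in Proposition 2. Consider a splitting method with $N$ iterations and output $\mu$. In sufficiently high dimension, each bound below holds on some problem satisfying (4) and Assumptions 1 and 2, with growth of order $q$ and $z_0=\lambda_0=0$.*

*(a) If $c\eta\le R$, then $d(\mu)-d^*\ge\sigma\eta^q/(q\,8^q)$.*

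*(b) If all calls use the penalty $c$, then $d(\mu)-d^*\ge\chi R^2/(cN^2)$.*

*Proof:* (a) In (25) take $\kappa=2^{q-2}\sigma$, so that (4) holds. With $\tau=\eta/8$, let $\zeta_{2N}=\tau$, $\zeta_j=\tau/\sqrt{2N}$ for $j<2N$, and $g_k=\kappa\|\zeta\|^q$. By (26),

$$\langle\ell-\kappa\|\zeta\|^{q-2}\zeta,\ \zeta-\Pi_{2k-1}\zeta\rangle\ge0$$

for every $k$, so $\lambda^*\in\partial f_2(z^*)$. Since $\|\zeta\|\le\sqrt2\,\tau$, we have $c\|\zeta\|\le R/2$ and $\|\ell\|\le2Ng_1/\tau\le2^{2-3q/2}R\le R/2$. Thus the assumptions hold.

Choose $U$ by Lemma 4, and let $z_\mu$ be the unique minimiser of $f_2-\langle\mu,\cdot\rangle$. Since $\mu\perp U_{2N}$ and $\Pi_{2N-1}C\subset C$, we have $z_\mu\perp U_{2N}$. By (4),

$$d(\mu)-d^*\ge Q_2(\mu)=f_2(z^*)-f_2(z_\mu)-\langle\mu,z^*-z_\mu\rangle\ge\tfrac\sigma q\tau^q.$$

(b) Let $\varphi$ be convex with a $1/c$-Lipschitz gradient and a minimiser $\lambda^*$ with $\|\lambda^*\|\le R$. Take $A=I$, $f_2=\iota_{\{0\}}$ and $f_1(x)=\varphi^*(-x)-\frac c2\|x\|^2$. Because $\varphi^*$ is $c$-strongly convex, $f_1$ is convex and $(0,0,\lambda^*)$ is a saddle point. Also $d\ge\varphi$ and $d^*=\min\varphi$.

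The calls to $f_2$ reveal nothing about $\varphi$. A call to $f_1$ with centre $v$ returns $x=-\nabla\varphi(-cv)$ and a value determined by $x$, $v$ and $\varphi(-cv)$. The method is therefore a first order method for $\varphi$, and the quoted result applies with $L=1/c$. □

## V. CONCLUSION

Extrapolating the two multiplier sequences separately gives an accelerated ADMM that converges for every fixed penalty under a growth condition on one term. The best worst-case distance to the solution among deterministic splitting methods in high dimension is exactly $\delta_N$, and the fixed-penalty method attains it whenever (24) holds.

These results concern the recursion (12), not the recursion of [2] or its heuristic variant. The optimal schedule requires $w$, $R$ and $N$ in advance, and no numerical experiments are reported. The exact minimax value among fixed-penalty methods when (24) fails is left open.
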